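# A Square-Root Law for Active Learning in Multinomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher information ratio (FIR) governs the excess risk of active learning in multinomial logistic regression. Its optimal value is defined by a large design problem, and methods that optimize it need an accurate initial classifier. We determine this value for log-concave features. Draw two independent labels for a random point, and let $e_k$ be the probability that the first is $k$ and the second is not. Unless some class is both rare and unrecognizable, a class-weighted uncertainty rule has FIR $O\big(d(\sum_k\sqrt{e_k})^2\big)$, for any number of classes and any parameter norm. In at least logarithmic dimension, no design and no adaptive learner that queries points of typical norm does better by more than a constant factor. We also attain this risk with no initial classifier, at an additive label cost that is nearly linear in $d$ and polylogarithmic in the parameter norm.

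## 1 Introduction

An active learner chooses which points to label. Consider multinomial logistic regression with $c$ classes and features $x\sim p$ in $\mathbb R^d$. If $n$ labeled points are drawn from a design $q$, the excess risk is asymptotically $\mathrm{Trace}(\mathbf H_q^{-1}\mathbf H_p)/2n$, where $\mathbf H_q$ and $\mathbf H_p$ are Fisher information matrices. The trace is the FIR. It is about $dc$ for random sampling. We ask how small it can be made, which points make it small, and whether a learner that starts with no labels can reach the optimum.

The FIR was proposed in [2] and analyzed in [3, 4]. It is minimized numerically by BAIT [5], by FIRAL [1], and by a faster approximation of FIRAL [6]. Our starting point is FIRAL, which combines finite-sample risk bounds with a near-optimal selection algorithm. Its guarantee is relative to an optimum whose size is not determined. It also needs an initial fit on order $\rho\,dc$ labels, where $1/\rho$ is the smallest eigenvalue of the whitened Fisher matrix. Since $\rho$ is at least of the order of the inverse noise rate, this cost is greatest where active learning has the most to offer.

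More is known for two classes. Mussmann and Liang [7] showed that the asymptotic gain of uncertainty sampling is inversely proportional to the error rate; this is the closest precedent for our law. Balcan and Long [8] obtained exponential savings for halfspaces under log-concave distributions. For logistic labels, the bounds of [9] are exponential in the parameter norm. The algorithm of [10] covers every distribution, but uses $d^2$ times a polynomial in the optimal number of labels. The passive maximum likelihood estimator needs a sample size linear in the norm [11]. To our knowledge, neither the optimal multiclass FIR nor a way to reach it with polylogarithmic dependence on the norm was known.

We borrow several ideas. Square-root allocation goes back to Neyman [12]. Prékopa's theorem has been applied to the intercepts of a choice model in economics [13] and in entropic optimal transport [14]. Our first stage combines fractional posteriors [15] with prediction at a centroid [16].

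**Our Contributions.** ❶ In §3 we prove the square-root law and give an explicit design that attains it. ❷ Also in §3, we extend the lower bound to all adaptive learners at finite sample size. ❸ In §4 we attain the law without an initial classifier.

## 2 Problem Formulation

Let $\tilde x=(1,x)$. A parameter $\theta$ has rows $\theta_1,\dots,\theta_c\in\mathbb R^{d+1}$, and label $k$ has probability
$$h_k(x,\theta)=\frac{\exp(\theta_k^\top\tilde x)}{\sum_l\exp(\theta_l^\top\tilde x)}.$$
Only differences of rows matter. We set $\theta_c=0$, which leaves $\tilde d=(c-1)(d+1)$ parameters. Labels are conditionally independent and follow $\theta_*$. The loss is $\ell_{(x,y)}(\theta)=-\log h_y(x,\theta)$, and $L_p(\theta)$ is its expectation for $x\sim p$.

**Notation.** $\mathbb E$ applied to a function of $x$ is taken under $p$ unless a subscript says otherwise. $C$ denotes universal constants, and $\lesssim$ hides one. For a direction $\Delta$, put $u_k(x)=\Delta_k^\top\tilde x$ and
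$$V_\Delta(x)=\sum_{j<k}h_jh_k(u_j-u_k)^2=\min_{t\in\mathbb R}\sum_kh_k(u_k-t)^2. \tag{1}$$
The Fisher matrix $\mathbf H_q(\theta)$ has quadratic form $\mathbf H_q[\Delta]=\mathbb E_qV_\Delta$, and $\mathrm{FIR}(q)=\mathrm{Trace}(\mathbf H_q^{-1}\mathbf H_p)$. We write $h_S=\sum_{k\in S}h_k$ and define
$$\pi_k=\mathbb Eh_k,\qquad e_k=\mathbb Eh_k(1-h_k),\qquad Z=\sum_k\sqrt{e_k},\qquad \alpha=\min_k\max\Big\{\frac{\mathbb Eh_k^2}{\pi_k},\frac{\pi_k}{\pi_{\max}}\Big\}.$$
The ratio $\mathbb Eh_k^2/\pi_k=1-e_k/\pi_k$ is the probability that a second label confirms a first label $k$. So $\alpha$ is small only if some class is both much rarer than the largest class and seldom confirmed.

**Active learning.** Unlabeled data are free, so we treat $p$ as known and count only labels. We study two problems.

*Problem 1:* How small can the FIR and the excess risk be?

*Problem 2:* Can a learner attain this risk without an initial estimate of $\theta_*$?

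## 3 The Square-Root Law

**Assumption 1.** The density $p$ is log-concave. After an affine change of variables, which does not affect the FIR, it has mean zero and identity covariance.

This assumption is in force throughout. We use it first through the following inequality.

**Lemma 2.** Let $\mu$ be a probability measure with density $\omega h_l$, where $\omega$ is log-concave and $l$ is a class. For every $S\subseteq[c]$,
$$\mathbb E_\mu[h_S(1-h_S)]\ \ge\ \tfrac12\,\mathbb E_\mu[h_S]\;\mathbb E_\mu[1-h_S].$$

Thus, given one label of a point, knowing the point removes at most half of the variance of a second label. The lemma will force the Fisher information to lie where the labels are uncertain. This suggests the design
$$q_*(x)=\frac{p(x)}{Z}\sum_k\frac{h_k(x)(1-h_k(x))}{\sqrt{e_k}}. \tag{2}$$
It gives the boundary of class $k$ a share $\sqrt{e_k}/Z$ of the budget.

**Theorem 3.** The following hold for all $d$, $c$ and $\theta$.

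1. $\mathrm{FIR}(q_*)\lesssim\alpha^{-7}dZ^2$ and $\lambda_{\max}(\mathbf H_{q_*}^{-1}\mathbf H_p)\lesssim\alpha^{-7}Z^2$.
2. Every design has $\mathrm{FIR}(q)\ge Z^2$. If $d\ge\log(2c/Z)$ and $\mathbb E_q|x|^2\le Bd$, then $\mathrm{FIR}(q)\gtrsim dZ^2/B$.

With high probability, all points in a pool of at most $\exp(\sqrt d)$ samples satisfy $|x|^2\lesssim d$ [17]. So $B\lesssim1$ for every selection from such a pool. For $\alpha\gtrsim1$, the two parts then agree up to a constant when $d\ge\log(2c/Z)$, and up to a factor $O(\log(2c/Z))$ otherwise.

Neither adaptivity nor a different estimator improves on the law. For the finite-sample results, fix $R\ge1$ and $\pi_0>0$, and put
$$\Theta=\{\theta:\max_k|\theta_k|\le R\},\qquad M=2Rdc/\pi_0.$$
We assume that $\theta_*\in\Theta$ has all $\pi_k\ge\pi_0$. In Theorems 4 and 5, $Z$ and $\alpha$ are evaluated at $\theta_*$.

**Theorem 4.** There are universal constants $C,\delta_0>0$ with the following property. Let $d\ge\log(2c/Z)$, $B\ge1$ and $n\ge Cdc\log^2M$. Consider any learner that adaptively queries $n$ points with $|x|^2\le Bd$ and returns any predictor $\hat h$. There is a parameter $\theta$, with every row within distance $1$ of the corresponding row of $\theta_*$, under which
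$$\mathbb E\,\mathrm{KL}\big(h(x,\theta)\,\|\,\hat h(x)\big)\ \ge\ \frac{dZ^2}{CBn}$$
with probability at least $\delta_0$.

The upper bound is proved in Appendix B and the lower bounds in Appendix C.

## 4 Active Learning via Class-Weighted Uncertainty

The design (2) depends on $\theta_*$. We first compute a pilot estimate (§4.1), then show that it can replace $\theta_*$ (§4.2), and finally query one batch (§4.3). The result is as follows.

**Theorem 5.** Let $\delta\in(0,1)$ and $n\ge1$. Algorithm 1 starts with no labels and queries $T+2n$ points, where
$$T=\Big\lceil\frac{C\,d\,c^4\log^5(M/\delta)}{\pi_0\,\delta}\Big\rceil.$$
With probability at least $1-\delta$, its output satisfies
$$L_p(\hat\theta)-L_p(\theta_*)\ \lesssim\ \frac{d\,\big(\sum_k\sqrt{e_k}\big)^2}{\alpha^7\,\delta\,n}.$$

The risk bound has no logarithmic factor. The norm bound $R$ enters only through the logarithm in $T$.

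### 4.1 Pilot estimate

Put $\beta=\pi_0/16$, $\gamma=1/(100\sqrt c)$, $\tau=M^{-C_1}$ and $\gamma_0=\gamma/(C_2\log^2M)$. The universal constants $C_1,C_2$ are fixed in Appendix D.2. For $\bar\theta\in\Theta$, write $\bar h=h(\cdot,\bar\theta)$ and define the convex sets
$$F_{jk}=\{x:\bar h_j(x)\ge\beta/2,\ \bar h_k(x)\ge\beta/2\}.$$
Call a pair $j<k$ *tested* if $p(F_{jk})\ge\tau$.

The design $q_0(\bar\theta)$ draws from $p$ with probability $1/2$. Otherwise it picks a tested pair uniformly and draws from $p(\cdot\mid F_{jk})$. If no pair is tested, it equals $p$. The parameters that agree with $\bar\theta$ on the tested pairs form the compact convex set
$$K(\bar\theta)=\big\{\bar\theta+\Delta\in\Theta:\ \mathbb E[(u_j-u_k)^2\mid F_{jk}]\le\gamma_0^2\text{ for all tested pairs}\big\}.$$

**Proposition 6.** With probability at least $1-\delta/2$, lines 1–2 of Algorithm 1 return $\bar\theta$ such that $\theta_*\in K(\bar\theta)$ and $\min_k\mathbb E\bar h_k\ge\pi_0/2$.

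### 4.2 From the tested boundaries to all of space

The set $K(\bar\theta)$ constrains a pair of classes only where the pilot expects to see both. We must rule out that a class appears somewhere unexpected.

**Proposition 7.** Let $\bar\theta\in\Theta$ satisfy $\min_k\mathbb E\bar h_k\ge\pi_0/2$. Let $q$ be $p$ or $\frac12(p+q_*(\bar\theta))$. For all $\theta,\theta'\in K(\bar\theta)$:

1. $(1-4\gamma)\mathbf H_q(\bar\theta)\preceq\mathbf H_q(\theta)\preceq(1+4\gamma)\mathbf H_q(\bar\theta)$.
2. If $x\sim q$ and $y\sim h(x,\theta')$, the second-moment matrix of $\nabla\ell_{(x,y)}(\theta)$ is at most $3\mathbf H_q(\bar\theta)$.
3. $Z(\bar\theta)\lesssim Z(\theta)$ and $\alpha(\bar\theta)\gtrsim\alpha(\theta)$.

### 4.3 Final batch

> **Algorithm 1.** Input: $R,\pi_0,\delta,n$.
>
> 1. Let $\nu_1$ be uniform on $\Theta$. For $t=1,\dots,T$: let $\bar\theta^{(t)}$ be the mean of $\nu_t$, draw $x_t\sim q_0(\bar\theta^{(t)})$, query $y_t$, and set $\nu_{t+1}(\theta)\propto\nu_t(\theta)\sqrt{h_{y_t}(x_t,\theta)}$.
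> 2. Set $\bar\theta=\bar\theta^{(t)}$ for a uniformly random $t\le T$.
> 3. Put $K=K(\bar\theta)$, $q=\frac12(p+q_*(\bar\theta))$, $\mathbf H=\mathbf H_q(\bar\theta)$ and $\mathbf G=\mathbf H_p(\bar\theta)$. Query $2n$ independent points from $q$, with losses $\ell_1,\dots,\ell_{2n}$.
> 4. Set $\theta^{(1)}=\bar\theta$. For $t\le n$, let $\theta^{(t+1)}$ be the $\mathbf H$-norm projection onto $K$ of $\theta^{(t)}-\frac2{t+1}\mathbf H^{-1}\nabla\ell_t(\theta^{(t)})$.
> 5. Return the $\mathbf G$-norm projection $\hat\theta$ onto $K$ of $\theta^{(n+1)}-\frac1n\mathbf H^{-1}\sum_{t>n}\nabla\ell_t(\theta^{(n+1)})$.

**Algorithm complexity.** Scoring a point by (2) costs $O(dc)$ operations and involves no Fisher matrix. Every design used has density at most $M^C$ relative to $p$ when the pilot succeeds, so rejection sampling needs only a polynomial-size pool. The other steps are means of log-concave densities and convex projections, whose cost we have not optimized.

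## 5 Consequences and Examples

**Gain over random sampling.** Cauchy–Schwarz gives $Z^2\le c\sum_ke_k$. The sum $\sum_ke_k$ is at most twice the Bayes error, and at most $L_p(\theta_*)$. So for constant $\alpha$ and $\delta$, a batch of $O(dc/\varepsilon)$ labels after the pilot gives
$$L_p(\hat\theta)\le(1+\varepsilon)L_p(\theta_*),$$
however small $L_p(\theta_*)$ is.

**Long tails.** Suppose $\pi_k\propto k^{-s}$ for a fixed $s>2$, and every label is confirmed with probability at least $1/2$. Then $\mathrm{FIR}(q_*)=O(d)$ for any number of classes, while random sampling has FIR $(c-1)(d+1)$.

**The class weights matter.** The unweighted rule $q\propto p\sum_kh_k(1-h_k)$ satisfies $q\le p/\sum_ke_k$, so its FIR is at least $\tilde d\sum_ke_k$. This exceeds $dZ^2$ by a factor of order $c$ when a few classes dominate $Z$.

**Both hypotheses are needed.** Let $c=2$, and suppose $h_1h_2$ is a small constant on the support of an isotropic $p$. Every design on that support with $\mathbb E_q|x|^2\le Bd$ has FIR at least $(d+1)^2/(1+Bd)$, although $Z$ is small. This happens for a zero slope and a large intercept, where $\alpha$ is small. It also happens when $x_1=\pm1$ and the logit is a large multiple of $x_1$. There $\alpha=1$, and $p$ can be sub-Gaussian but is not log-concave.

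## 6 Conclusions

For log-concave features with $\alpha\gtrsim1$, the $c$ disagreement rates $e_k$ determine the optimal FIR up to a constant, in the regime of Theorem 3. A weighted uncertainty rule attains it, and no initial classifier is needed.

The results assume a well-specified model and a known feature distribution. We do not claim that the powers of $\alpha$ and $\delta$ are optimal, nor the factor $c^4$ in the pilot cost. A term of order $d/\pi_0$, up to logarithms, is already needed for noiseless halfspaces with polynomial-size pools [18]. Whether it suffices here is open.

# Appendix

Appendix A lists the published results we use. Appendix B proves the upper bound on the FIR, Appendix C the lower bounds, and Appendix D the results of §4.

## A Probability tools

**(F1)** [19] Marginals of log-concave functions are log-concave.

**(F2)** [20, 21] Let $\mu$ be a log-concave probability measure and $u$ an affine function with $L^2(\mu)$ norm $\|u\|>0$. Then $\mu(|u|\le t\|u\|)\le Ct$ and $\mu(|u|\ge t\|u\|)\le C\exp(-t/C)$. Hence $\mathbb E_\mu u^4\lesssim\|u\|^4$. Taking $t=\mathbb E_\mu f/2C$ also gives
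$$\mathbb E_\mu[fu^2]\gtrsim(\mathbb E_\mu f)^3\,\mathbb E_\mu u^2\qquad\text{for }0\le f\le1. \tag{3}$$

**(F3)** [22] Under Assumption 1, $\mathrm{Var}\,g\lesssim d\,\mathbb E|\nabla g|^2$ for smooth $g$.

**(F4)** [21] A closed halfspace containing the mean of a log-concave probability measure has mass at least $\exp(-1)$. So every closed convex set of mass at least $2/3$ contains the mean.

**(F5)** [23, 24] Let $f_1,f_2\ge0$ be upper semicontinuous and $f_3,f_4\ge0$ lower semicontinuous. Suppose $\mu(f_1)\mu(f_2)\le\mu(f_3)\mu(f_4)$ for all point masses and all log-concave probability measures on segments. Then it holds for all log-concave probability measures.

**(F6)** [25] An isotropic log-concave density on $\mathbb R^j$ is at most $C^j$.

**(F7)** [26] Let $\xi$ have a smooth prior on a box, vanishing at the boundary, with Fisher information $\mathbf J_0$. Let $\mathbf J$ be the prior average of the Fisher information of the data in a smooth model. Every estimator satisfies $\mathbb E(\hat\xi-\xi)(\hat\xi-\xi)^\top\succeq(\mathbf J+\mathbf J_0)^{-1}$.

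## B Proof of Theorem 3(1)

Each $h_l$ is log-concave in $x$. Call a measure *admissible* if it has the form in Lemma 2. Admissible measures are log-concave, and they remain admissible after reweighting by a log-concave function.

### B.1 Proof of Lemma 2

Add $b$ to the intercepts of the classes in $S$. The new probability of class $l$ is
$$h_l^b=\frac{h_l\exp(b\,1_{\{l\in S\}})}{1+(\exp b-1)h_S}.$$
Its logarithm is an affine function of $(x,b)$ minus a log-sum-exp of affine functions, so it is jointly concave. By (F1), $\int\omega h_l^b\,dx$ is log-concave in $b$. Hence so is
$$\phi(b)=\mathbb E_\mu\big[(1+(\exp b-1)h_S)^{-1}\big].$$
Let $m=\mathbb E_\mu h_S$. Then $\phi(0)=1$, $\phi'(0)=-m$ and $\phi''(0)=2\mathbb E_\mu h_S^2-m$. The inequality $\phi\phi''\le\phi'^2$ gives $\mathbb E_\mu h_S^2\le(m+m^2)/2$, which is the claim. ∎

### B.2 A weighted version

**Lemma 8.** Let $\mu$ be admissible with $\mathbb E_\mu(1-h_S)\ge a>0$. For every affine $u$,
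$$\mathbb E_\mu[h_Su^2]\lesssim a^{-3}\,\mathbb E_\mu[h_S(1-h_S)u^2].$$

*Proof.* For constant $u$ this follows from Lemma 2. Otherwise, by symmetry, it suffices to bound $\mathbb E_\mu[h_Su_+^2]$ when $\mu(u>0)>0$. For $t\le0$ let $\mu_t=\mu(\cdot\mid u\ge t)$, which is admissible. The function $a(t)=\mathbb E_{\mu_t}(1-h_S)$ is continuous, and its limit at $-\infty$ is at least $a$.

Suppose $a(0)\ge a/2$. By (3) under $\mu_0$, the admissible measure $\mu'\propto u_+^2\mu$ has $\mathbb E_{\mu'}(1-h_S)\gtrsim a^3$. Lemma 2 for $\mu'$ gives the bound.

Otherwise $a(t)=a/2$ for some $t<0$. Lemma 2 gives $\mathbb E_{\mu_t}h_S(1-h_S)\ge a/8$. By (3) under $\mu_t$,
$$\mathbb E_\mu[h_S(1-h_S)u^2]\gtrsim a^3\,\mathbb E_\mu[u^21_{\{u\ge t\}}]\ge a^3\,\mathbb E_\mu u_+^2.\qquad∎$$

### B.3 Proof of the upper bound

Let $a=\alpha/4$, let $\mu_l\propto ph_l$, and write $V=V_\Delta$.

**Step 1.** We show $\mathbb E_{\mu_l}(1-h_k)\ge a$ for $k\ne l$. Put $m=\mathbb E_{\mu_l}h_k$. Since $h_l\le1-h_k$, we have $\mathbb Eh_l^2\le(1-m)\pi_l$. This settles the case $\mathbb Eh_l^2\ge\alpha\pi_l$. Otherwise $\pi_l\ge\alpha\pi_{\max}$, and
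$$(m\pi_l)^2\le\mathbb Eh_l^2\;\mathbb Eh_k^2\le(1-m)\pi_l\pi_{\max}.$$
So $1-m\ge\alpha m^2$, which implies $1-m\ge a$.

**Step 2.** We show, for every $k$ and $\Delta$, that
$$\mathbb E[h_kV]\lesssim a^{-3}\,\mathbb E[h_k(1-h_k)V]. \tag{4}$$
For $l\ne k$, the measure $\mu_{lk}\propto ph_lh_k$ is admissible. By Lemma 2 and Step 1,
$$\mathbb E_{\mu_{lk}}(1-h_k)=\frac{\mathbb E_{\mu_l}h_k(1-h_k)}{\mathbb E_{\mu_l}h_k}\ge\frac a2.$$
Use (1) with $t=u_k$, and then Lemma 8 for each $\mu_{lk}$ with $S=\{k\}$:
$$\mathbb E[h_k^2V]\le\sum_{l\ne k}\mathbb E[h_k^2h_l(u_l-u_k)^2]\lesssim a^{-3}\,\mathbb E\Big[h_k(1-h_k)\sum_{l\ne k}h_kh_l(u_l-u_k)^2\Big].$$
The inner sum is at most $V$. Since $h_k=h_k^2+h_k(1-h_k)$, (4) follows.

**Step 3.** Let $S\subsetneq[c]$, and let the rows of $\Delta$ vanish on $S$. Suppose that $S$ is empty, or that $e_j\le(1-a)\pi_j$ for all $j\notin S$. We claim
$$\mathbb EV\lesssim a^{-6}\sum_{j\notin S}\mathbb E[h_j(1-h_j)V]\le a^{-6}Z\max_{j\notin S}\sqrt{e_j}\;\mathbf H_{q_*}[\Delta]. \tag{5}$$
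The second inequality follows from (2). For empty $S$, the first follows by summing (4). Otherwise $\mathbb E_{\mu_j}(1-h_S)\ge\mathbb E_{\mu_j}h_j\ge a$ for $j\notin S$. By (1) with $t=0$ and Lemma 8,
$$\mathbb E[h_SV]\le\sum_{j\notin S}\mathbb E[h_jh_Su_j^2]\lesssim a^{-3}\,\mathbb E\Big[(1-h_S)\sum_{j\notin S}h_jh_Su_j^2\Big]\le a^{-3}\,\mathbb E[(1-h_S)V].$$
Thus $\mathbb EV\lesssim a^{-3}\sum_{j\notin S}\mathbb E[h_jV]$, and (4) gives (5).

**Step 4.** Relabel the classes so that $e_1\ge\dots\ge e_c$, and normalize directions by $\Delta_1=0$. This does not change the eigenvalues of $\mathbf H_{q_*}^{-1}\mathbf H_p$. For $2\le k\le c$, the subspace $N_k=\{\Delta_1=\dots=\Delta_{k-1}=0\}$ has codimension $(k-2)(d+1)$.

If $e_k\le\alpha\pi_{\max}/2$, the definition of $\alpha$ shows that every $j\ge k$ has $e_j\le(1-\alpha)\pi_j$ or $e_j\le\pi_j/2$. So (5) applies on $N_k$ with $S=[k-1]$. If $e_k>\alpha\pi_{\max}/2$, apply (5) with $S$ empty and use $e_1\le\pi_{\max}<2e_k/\alpha$. In both cases
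$$\mathbf H_p[\Delta]\lesssim\alpha^{-7}Z\sqrt{e_k}\;\mathbf H_{q_*}[\Delta]\qquad(\Delta\in N_k).$$
By the Courant–Fischer theorem, all but the $(k-2)(d+1)$ largest eigenvalues of $\mathbf H_{q_*}^{-1}\mathbf H_p$ are $\lesssim\alpha^{-7}Z\sqrt{e_k}$. The case $k=2$ bounds $\lambda_{\max}$. Summing the eigenvalues in groups of $d+1$ bounds the trace. ∎

## C Proofs of the lower bounds

### C.1 A crude eigenvalue bound

We need the next lemma only to discard events of very small probability.

**Lemma 9.** If $\theta\in\Theta$ has all $\pi_k\ge\pi_0/2$, then $\mathbf H_p(\theta)\succeq M^{-C_0}\mathbf I$ for a universal $C_0$. In particular, all $e_k\ge M^{-C_0}$.

*Proof.* Let $\Delta_c=0$ and $\max_k|\Delta_k|=1$. For vectors, let Var denote the trace of the covariance. With $y\sim h(x,\theta)$, we have $\mathrm{Var}(\Delta_y)\ge\pi_0^2/4$. Put
$$W=\mathbb E\,\mathrm{Var}(\Delta_y\mid x)=\sum_{j<k}\mathbb E[h_jh_k]\,|\Delta_j-\Delta_k|^2.$$
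The Jacobian of $g(x)=\mathbb E[\Delta_y\mid x]$ is the conditional covariance of $\Delta_y$ with the slope part of $\theta_y$. Hence $|\nabla g|_F^2\le R^2\,\mathrm{Var}(\Delta_y\mid x)$. By (F3), $\mathrm{Var}(\Delta_y)=W+\mathrm{Var}\,g\lesssim dR^2W$.

So some term of $W$ is at least $M^{-C}$. Both factors of that term are at most $4$, so both are at least $M^{-C}$. Now apply (3) under $p$ with $f=h_jh_k$, using $\mathbb E(u_j-u_k)^2=|\Delta_j-\Delta_k|^2$. Finally, $e_k$ is the value of $\mathbf H_p$ on a unit shift of intercept $k$. ∎

### C.2 Proof of Theorem 3(2)

**Step 1.** Let $\mathcal S=\{k:\sqrt{e_k}\ge Z/2c\}$, so that $\sum_{k\in\mathcal S}\sqrt{e_k}\ge Z/2$. When $d\ge\log(2c/Z)$, each $k\in\mathcal S$ has $e_k\ge\exp(-2d)$.

Let $\Pi$ project onto the $j=\lfloor d/2\rfloor+1$ lowest eigenvectors of $\Sigma_k=\mathbb E[h_k(1-h_k)xx^\top]$. By (F6), for a small universal $s>0$,
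$$p(|\Pi x|^2\le sj)\le(C\sqrt s)^j\le e_k/2.$$
Thus $\mathrm{Trace}(\Pi\Sigma_k)\ge sje_k/2$. It follows that $d'=\lceil d/2\rceil$ eigenvalues of $\Sigma_k$ are at least $se_k/2$. Choose $U_k\in\mathbb R^{d\times d'}$ with $U_k^\top\Sigma_kU_k=e_k\mathbf I$ and $\|U_k\|\lesssim1$.

**Step 2.** Let $P$ map $\xi=(\xi_k)_{k\in\mathcal S}$ to the direction that adds $(U_k\xi_k)^\top x$ to the score of each class $k\in\mathcal S$. The diagonal blocks of $P^\top\mathbf H_pP$ are $e_k\mathbf I$. For any positive definite block-diagonal $\mathbf D$, two applications of Cauchy–Schwarz give
$$\mathrm{Trace}(\mathbf D^{-1}P^\top\mathbf H_pP)\ge\sum_{k\in\mathcal S}\frac{e_kd'^2}{\mathrm{Trace}\,\mathbf D_k}\ge\frac{d'^2Z^2}{4\,\mathrm{Trace}\,\mathbf D}. \tag{6}$$

By (1) with $t=0$, $P^\top\mathbf H_qP\preceq\mathbf D$ for $\mathbf D_k=\mathbb E_q[h_kU_k^\top xx^\top U_k]$. Moreover $\mathrm{Trace}\,\mathbf D\lesssim Bd$. We may assume that $\mathbf H_q$ is invertible, and then so is $\mathbf D$. Hence $P\mathbf D^{-1}P^\top\preceq\mathbf H_q^{-1}$, and (6) gives $\mathrm{FIR}(q)\gtrsim dZ^2/B$.

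For the unconditional bound, let $P$ shift the $c$ intercepts instead. Then $\mathbf D_k=\mathbb E_qh_k$, and $\mathrm{FIR}(q)\ge\sum_ke_k/\mathbf D_k\ge Z^2$. ∎

### C.3 Proof of Theorem 4

**Step 1.** Use $P$ from Step 2 of C.2, and set $\Gamma=dZ^2/(Bn)$ and $\lambda_k^2=Z/(Bn\sqrt{e_k})$. Let $\theta=\theta_*+P\xi$. The coordinates of $\xi$ are independent, and those of $\xi_k$ have the squared-cosine density on $[-\lambda_k,\lambda_k]$. Then $\mathbf J_0$ is diagonal with trace $\lesssim Bnd$.

The scores of successive queries are martingale differences, so their expected information matrices add. As in C.2, $\mathbf J$ is dominated by a block-diagonal matrix of trace $\lesssim Bnd$. By (F7) and (6), every estimator has Bayes risk
$$\mathbb E\,\mathbf H_p[P(\hat\xi-\xi)]\gtrsim\Gamma, \tag{7}$$
where $\mathbf H_p=\mathbf H_p(\theta_*)$. Since $V_\Delta\le2\sum_kh_k(1-h_k)u_k^2$, the squared diameter of the box in this seminorm is at most $8d'\sum_ke_k\lambda_k^2\le8\Gamma$.

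**Step 2.** We compare this seminorm with the Hellinger distance. On the box, $|U_k\xi_k|^2\lesssim dc/n\le1/(C\log^2M)$. Fix $\theta,\theta'$ in the box and a large universal $A$. If $C$ is large enough, (F2) shows that outside a set of mass $M^{-A}$, all of their score perturbations are at most $1$ in absolute value.

Outside that set, the log-ratios between $h(x,\theta)$, $h(x,\theta')$ and $h(x,\theta_*)$ are bounded. By (1),
$$\sum_k\Big(\sqrt{h_k(x,\theta)}-\sqrt{h_k(x,\theta')}\Big)^2\gtrsim\sum_kh_k(x,\theta_*)\log^2\frac{h_k(x,\theta)}{h_k(x,\theta')}\ge V_{\theta-\theta'}(x).$$
By Cauchy–Schwarz and (F2), the exceptional set contributes $\lesssim M^{-A/2}|\theta-\theta'|^2$ to $\mathbb EV_{\theta-\theta'}$. By Lemma 9, this is at most half of the total. So the mean squared Hellinger distance is $\gtrsim\mathbf H_p[\theta-\theta']$.

**Step 3.** Suppose that for every $\theta$ in the box the excess risk is below $\varepsilon$ with probability at least $1-\delta_0$. Let $\hat\xi$ be a point of the box whose model is closest to $\hat h$ in mean squared Hellinger distance. That distance is at most the KL divergence. So Step 2 and the triangle inequality give $\mathbf H_p[P(\hat\xi-\xi)]\lesssim\varepsilon$ on the success event.

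By (7), $\Gamma\lesssim\varepsilon+8\delta_0\Gamma$. For small $\delta_0$, this forces $\varepsilon\gtrsim\Gamma$. ∎

## D Proofs of Section 4

### D.1 Proof of Proposition 6

Write $h^*=h(\cdot,\theta_*)$, and put
$$D(x,\theta)=\sum_k\Big(\sqrt{h_k(x,\theta)}-\sqrt{h_k^*(x)}\Big)^2,\qquad\varphi_t(x)=\int D(x,\theta)\,d\nu_t(\theta).$$

**Step 1.** Let $W_t=\int\prod_{i\le t}\big(h_{y_i}(x_i,\theta)/h^*_{y_i}(x_i)\big)^{1/2}d\nu_1(\theta)$. Given the past and $x_t$, the ratio $W_t/W_{t-1}$ has mean $1-\varphi_t(x_t)/2$. Taking expectations over the run, Jensen's inequality gives $\mathbb E\sum_t\varphi_t(x_t)\le-2\,\mathbb E\log W_T$.

For $\zeta\in(0,1)$, the set $\theta_*+\zeta(\Theta-\theta_*)$ has $\nu_1$-mass $\zeta^{\tilde d}$. On this set, each log-likelihood is within $4R\zeta|\tilde x_t|$ of its value at $\theta_*$. Therefore
$$\log W_T\ge\tilde d\log\zeta-2R\zeta\sum_t|\tilde x_t|.$$
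Since $q_0\le p/\tau$, we have $\mathbb E|\tilde x_t|\le\sqrt{d+1}/\tau$. Taking $\zeta=\tau/(RT\sqrt{d+1})$ gives $\mathbb E\sum_t\varphi_t(x_t)\lesssim\tilde d\log(MT)$.

Let $\nu$ and $\varphi$ correspond to the index chosen in line 2. By Markov's inequality, with probability at least $1-\delta/2$,
$$\mathbb E\varphi\le\eta\quad\text{and}\quad\mathbb E[\varphi\mid F_{jk}]\le c^2\eta\ \text{ for all tested pairs},\qquad\eta=\frac{C\tilde d\log(MT)}{\delta T}. \tag{8}$$
By choosing the constant in $T$ large, we make $c^2\eta$ an arbitrarily small constant multiple of $\beta\gamma_0^2$.

**Step 2.** Fix $x$ and put $s=\sqrt{3\varphi(x)}$. The compact set $\{\theta\in\Theta:D(x,\theta)\le s^2\}$ has $\nu$-mass at least $2/3$. By (F4), $\bar\theta$ is a convex combination of its points. Let $g_k$ be the geometric mean of the corresponding values $h_k(x,\theta)$, with the same weights. Then
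$$\bar h_k=\frac{g_k}{\sum_lg_l},\qquad\Big|\sqrt{g_k}-\sqrt{h_k^*}\Big|\le s,\qquad1-s\sqrt c\le\Big(\sum_lg_l\Big)^{1/2}\le1.$$
In particular, $\sqrt{\bar h_k}\ge\sqrt{h_k^*}-s$. Taking $L^2(p)$ norms and using (8) gives $(\mathbb E\bar h_k)^{1/2}\ge\sqrt{\pi_0}-\sqrt{3\eta}\ge\sqrt{\pi_0/2}$.

**Step 3.** Fix a tested pair. By (8), on at least half of the mass of $F_{jk}$ we have $s^2\le6c^2\eta\le\beta/64$. At those points $\sum_lg_l\ge1/4$, so $g_j,g_k\ge\beta/8$. Consequently
$$\big|\log(\bar h_j/\bar h_k)-\log(h_j^*/h_k^*)\big|\lesssim s/\sqrt\beta.$$
The left side is the absolute value of an affine function, and $p(\cdot\mid F_{jk})$ is log-concave. By the small-ball bound in (F2), its conditional $L^2$ norm is $\lesssim\sqrt{c^2\eta/\beta}$. This is at most $\gamma_0$, so $\theta_*\in K(\bar\theta)$. ∎

### D.2 Proof of Proposition 7

Fix $\theta=\bar\theta+\Delta\in K(\bar\theta)$ and put $\psi_j=-\log\bar h_j$. Let $A$ be a universal constant, large in terms of $C_0$. Set $\Lambda=2(A+1)\log M$ and $\gamma_1=\gamma/(32\Lambda)$.

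Call a point $z$ *good* if $|u_j(z)-u_k(z)|\le\gamma_1$ whenever $\bar h_j(z),\bar h_k(z)\ge\beta$. Let $u_0(x)$ denote $u_k(x)$ for a class $k$ maximizing $\bar h_k(x)$.

**Lemma 10.** Suppose every point of the segment $[x,x']$ is good and $\bar h_j(x')\ge4\beta$. Then
$$|u_j(x)-u_0(x)|\le\gamma_1(1+3\psi_j(x)). \tag{9}$$

*Proof.* Fix $x$, and induct over the classes in increasing order of $\psi_j(x)$. If $\bar h_j(x)\ge\beta$, then (9) holds because $x$ is good.

Otherwise choose $z\in[x,x']$ with $\bar h_j(z)=\beta$. By log-concavity, $\bar h_j\ge\beta$ on $[z,x']$. The functions $v_l=\psi_j-\psi_l$ are affine, and
$$\sum_l\bar h_l(z)\exp\big(v_l(x')-v_l(z)\big)=\frac{\bar h_j(z)}{\bar h_j(x')}\le\frac14.$$
So the classes with $v_l(x')\le v_l(z)-\log2$ carry at least half of $\bar h(z)$. One of them, $l$, has $\bar h_l(z)\ge1/(2c)\ge4\beta$. In particular, $v_l(z)\ge\log4$.

Choose $z'\in[z,x']$ with $v_l(z')=v_l(z)-\log2$. Both $j$ and $l$ have probability at least $\beta$ at $z$ and at $z'$. Hence $|u_j-u_l|\le\gamma_1$ at both points. We have $x=z+\lambda(z-z')$ with $\lambda=(v_l(x)-v_l(z))/\log2\ge0$. Therefore
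$$|u_j(x)-u_l(x)|\le\gamma_1(1+2\lambda)\le3\gamma_1v_l(x)=3\gamma_1\big(\psi_j(x)-\psi_l(x)\big).$$
Since $\psi_l(x)<\psi_j(x)$, the induction hypothesis applies to $l$ on $[x,z]$. Adding the two bounds proves (9). ∎

**Lemma 11.** Let $E$ and $X$ be compact subsets of a ball of radius $\varrho$, let $O$ be open, and let $0<r\le\varrho$. Suppose every segment from $E$ to $X$ contains the center of an open ball of radius $r$ contained in $O$. Then $p(E)p(X)\le(4\varrho/r)\,p(O)$.

*Proof.* The inequality is clear for point masses. By (F5), it remains to prove it for a log-concave probability measure $\mu$ on a segment.

Let $m=\min\{\mu(E),\mu(X)\}>0$, and let $J$ be the interval where the density is at least $m/(4\varrho)$. Each of $E$ and $X$ has mass at most $m/2$ outside $J$. So $J$ meets both sets, and it contains the center of one of the balls.

If that ball contains $J$, then $\mu(O)\ge m/2$. Otherwise it covers a subinterval of $J$ of length $r$. In both cases $\mu(O)\ge mr/(4\varrho)$. ∎

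**Step 1.** Let $O$ be the open $r$-neighborhood of the points that are not good, with $r=\gamma_1/(8R)$. Each $\psi_j$ is $2R$-Lipschitz, and each $u_j-u_k$ is $4R$-Lipschitz. Hence
$$O\subseteq\bigcup_{j<k}\{x\in F_{jk}:|u_j-u_k|>\gamma_1/2\}.$$
Given $C_1$, choose $C_2$ so that $\gamma_1\ge C\gamma_0\log(1/\tau)$ for a large $C$. Each set in the union then has mass at most $\tau$. This follows from (F2) for tested pairs, and from the definition for the others. So $p(O)\le c^2\tau$.

Let $E_j$ be the set where (9) fails, and let $X_j=\{\bar h_j\ge4\beta\}$. Since $\mathbb E\bar h_j\ge\pi_0/2$, we have $p(X_j)\ge\pi_0/4$. By Lemma 10, every segment from $E_j$ to $X_j$ contains a point that is not good.

Take $\varrho=M^{A+2}$, so that $p(|x|>\varrho)\le d/\varrho^2\le\pi_0/8$. Lemma 11 and inner regularity give
$$p(E_j)\le\frac d{\varrho^2}+\frac{32\varrho c^2\tau}{r\pi_0}.$$
Neither $r$ nor $\varrho$ depends on $C_1$, and both lie between $M^{-C}$ and $M^C$. We fix $C_1$ so large that $p(\bigcup_jE_j)\le M^{-A}$.

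**Step 2.** Let $x\notin\bigcup_jE_j$. The probabilities $h_j(x,\theta)$ are proportional to $\bar h_j\exp(u_j-u_0)$.

If $\psi_j\le\Lambda$, then (9) gives $|u_j-u_0|\le\gamma/8$. If $\psi_j>\Lambda$, it gives $|u_j-u_0|\le\psi_j/2$. In that case both $\bar h_j$ and $\bar h_j\exp(u_j-u_0)$ are at most $M^{-A-1}$.

The normalizing sum is therefore within $\gamma/7+M^{-A}$ of $1$. Including the exceptional set, we obtain a function $0\le\chi_\theta\le1$ such that, for all $x$ and $j$,
$$|h_j(x,\theta)-\bar h_j(x)|\le\gamma\bar h_j(x)+\chi_\theta(x),\qquad\mathbb E\chi_\theta\lesssim M^{-A}. \tag{10}$$

**Step 3.** Let $h=h(\cdot,\theta)$ and $h'=h(\cdot,\theta')$. By (10),
$$|h_jh_k'-\bar h_j\bar h_k|\le3\gamma\bar h_j\bar h_k+2(\chi_\theta+\chi_{\theta'}). \tag{11}$$
Lemma 9 and (2) give $p/2\le q\le M^{C_0}p$ and $\mathbf H_q(\bar\theta)\succeq\frac12M^{-C_0}\mathbf I$.

Now let $\Delta$ be an arbitrary direction, and put $Q[\Delta]=\frac12\sum_{j,k}\mathbb E_q[h_jh_k'(u_j-u_k)^2]$. By (11), Cauchy–Schwarz and (F2),
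$$\big|Q[\Delta]-\mathbf H_q(\bar\theta)[\Delta]\big|\le3\gamma\,\mathbf H_q(\bar\theta)[\Delta]+Cc^2M^{C_0-A/2}|\Delta|^2\le4\gamma\,\mathbf H_q(\bar\theta)[\Delta],$$
because $A$ is large.

Taking $\theta'=\theta$ proves part 1. For part 2, note that $\langle\nabla\ell_{(x,y)}(\theta),\Delta\rangle=\sum_jh_j(u_j-u_y)$. By Jensen's inequality, its second moment is at most $2Q[\Delta]$.

For part 3, each $e_k$ is a value of $\mathbf H_p$, so part 1 compares it at $\theta$ and $\bar\theta$. By (10) and (11), $\pi_k$ and $\mathbb Eh_k^2$ also change by at most a constant factor, since $\mathbb E\bar h_k^2\ge\pi_0^2/4$. ∎

### D.3 Proof of Theorem 5

Condition on a pilot for which Proposition 6 holds. Then $\theta_*\in K$, and Proposition 7 applies along every segment in $K$. Also $\nabla L_q(\theta_*)=\nabla L_p(\theta_*)=0$. Expectations below are over the final batch.

**Step 1.** For $\theta\in K$, Proposition 7 gives
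$$\langle\nabla L_q(\theta),\theta-\theta_*\rangle\ge\tfrac12\|\theta-\theta_*\|_{\mathbf H}^2,\qquad\mathbb E\|\nabla\ell_t(\theta)\|_{\mathbf H^{-1}}^2\le3\tilde d.$$
Let $r_t=\mathbb E\|\theta^{(t)}-\theta_*\|_{\mathbf H}^2$. Projection onto $K$ does not increase the distance to $\theta_*$, so
$$r_{t+1}\le\frac{t-1}{t+1}\,r_t+\frac{12\tilde d}{(t+1)^2}.$$
Multiplying by $t(t+1)$ and summing gives $r_{n+1}\le12\tilde d/n$.

**Step 2.** Let $\tilde{\mathbf H}$ be the average of $\mathbf H_q$ over the segment from $\theta_*$ to $\theta^{(n+1)}$. Let $\hat g$ be the average gradient in line 5. Before the last projection, the error equals
$$\mathbf H^{-1}(\mathbf H-\tilde{\mathbf H})(\theta^{(n+1)}-\theta_*)-\mathbf H^{-1}\big(\hat g-\nabla L_q(\theta^{(n+1)})\big).$$
Given $\theta^{(n+1)}$, the second term has mean zero and covariance at most $3\mathbf H^{-1}/n$. By Proposition 7(1) and Step 1,
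$$\mathbb E\|\hat\theta-\theta_*\|_{\mathbf G}^2\lesssim\frac{\gamma^2\tilde d\,\lambda_{\max}(\mathbf H^{-1}\mathbf G)+\mathrm{Trace}(\mathbf H^{-1}\mathbf G)}n.$$

**Step 3.** We have $\gamma^2\tilde d\le d$ and $q\ge q_*(\bar\theta)/2$. Theorem 3(1) at $\bar\theta$, together with Proposition 7(3), bounds the last display by $C\alpha^{-7}dZ^2/n$.

Taylor's formula and Proposition 7(1) for $p$ give $L_p(\hat\theta)-L_p(\theta_*)\le\|\hat\theta-\theta_*\|_{\mathbf G}^2$. Markov's inequality at level $\delta/2$ completes the proof. ∎
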